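# EXPONENTIAL LOWER BOUNDS FOR NEURON-SPLITTING VERIFICATION OF DENSE DEEP EQUILIBRIUM MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interval bound propagation (IBP) is stable on a ReLU equilibrium layer when the entrywise absolute value $|W|$ of its weight matrix has spectral radius below 1. For explicit networks, IBP is routinely strengthened by linear programming, multi-neuron relaxations, cutting planes and branching. We study how far these tools reach for fully connected monotone equilibrium layers (MonDEQs). Our idealized verifier starts from a large box, tightens bounds on groups of $k$ neurons at no cost, uses all disjunctive cuts of rank $\ell$, and splits on individual neurons.

Take any MonDEQ of width $h$ with fixed margin and norm, and add Gaussian noise of any sufficiently small fixed operator norm. With high probability, if $k(\ell+1)^2\le ch$, the verifier needs $2^{\Omega(h)}$ branches to bound the mean activation at a single unperturbed input. A one-line quadratic argument gives such a bound. For Gaussian weights of small norm and $\ell=0$, we find a sharp transition. Tightening alone converges when the spectral radius of $|W|$ is below $4\sqrt k$, and branching on signs needs $2^{\Omega(h)}$ leaves above it. We also show that Gaussian layers of small fixed norm have no stable polyhedral template with subexponentially many facets.

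## 1 INTRODUCTION

A deep equilibrium layer (Bai et al., 2019) maps an input $v\in\mathbb R^h$ to the solution of

$$z^\star=\sigma(Wz^\star+v), \tag{1.1}$$

where $\sigma$ is the ReLU. In a MonDEQ (Winston & Kolter, 2020), $I-W$ is positive definite, so the solution exists and is unique. Wei & Kolter (2022) observed that IBP can nevertheless diverge on a randomly initialized MonDEQ. Their IBP-MonDEQ avoids this by restricting the weights. By M-matrix theory, their most general parameterization describes exactly the matrices with $\rho(|W|)<1$, where $\rho$ is the spectral radius.

For dense weights this restriction is severe. A Gaussian matrix can define a MonDEQ with entries of order $h^{-1/2}$, but it is an IBP-MonDEQ only when they are of order $h^{-1}$. Wei & Kolter close by asking whether other certification methods for explicit networks carry over to equilibrium layers. One might hope that stronger methods make the restriction unnecessary. The main candidates combine linear relaxations, multi-neuron constraints, cuts, and branch and bound.

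We give unconditional lower bounds for a verifier that combines all four, and we determine where it stops working. The verifier is charged only for its branches. Its parameters are the group size $k$ and the cut rank $\ell$. Our contributions are the following.

1. **Hardness is generic (Theorem 3.1).** Every MonDEQ with fixed margin and norm becomes exponentially hard after a small Gaussian perturbation, provided that $k(\ell+1)^2\le ch$ and the starting box is large. The bound $2^{\Omega(h)}$ matches enumeration of all activation patterns, up to the constant in the exponent.

2. **A sharp threshold (Theorem 3.2).** Consider Gaussian weights of small norm, with $k\le ch$, no cuts, sign splits and a large starting box. The number of branches jumps from 1 to $2^{\Omega(h)}$ at $\rho(|W|)=4\sqrt k$. On these layers, linear programming therefore improves the IBP-MonDEQ condition by a factor of 4, and subexponential branching adds nothing further. Far above the threshold, even exact initial bounds leave a large gap (Corollary 3.3).

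3. **Changing the shape of the bounds is also costly (Theorem 4.1).** One could replace the box of IBP by an arbitrary polytope and propagate it exactly. For Gaussian weights of small operator norm $\theta$, a stable polytope needs $\exp(\Omega(\theta^4h))$ facets, and $\exp(O(\theta^4h+\log h))$ facets suffice.

The results are asymptotic in the width. They do not cover branching on arbitrary hyperplanes, cuts of unbounded rank, or relaxations with product variables.

## 2 BACKGROUND

**Notation.** We write $\|W\|$ for the operator norm and $\operatorname{avg}(z)=\frac1h\sum_jz_j$. The restriction $x_S$ is padded with zeros when convenient. Let $\|x\|_{(s)}=\max_{|S|\le s}\|x_S\|_2$, so that $\|x\|_2\le\sqrt{h/s}\,\|x\|_{(s)}$.

Let $\mathcal G(r)$ be the law of an $h\times h$ matrix $G$ with independent centered Gaussian entries satisfying $\mathbb E|G_{ij}|=r/h$. With high probability, $\rho(|G|)=(1+o(1))r$ and $\|G\|=\Theta(r/\sqrt h)$; see Lemma 3.5.

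**Monotone layers.** A matrix $W$ has *margin* $m>0$ if $x^\top(I-W)x\ge m\|x\|_2^2$ for all $x$.

**Proposition 2.1** (Winston & Kolter, 2020; Pabbaraju et al., 2021)**.** *If $W$ has margin $m$, then (1.1) has a unique solution $z^\star(v)$, and $\|z^\star(v)-z^\star(v')\|_2\le\|v-v'\|_2/m$.*

In particular,

$$\operatorname{avg}(z^\star(v))\le\|v\|_\infty/m. \tag{2.1}$$

This also follows directly from the quadratic identity $z^{\star\top}(z^\star-Wz^\star-v)=0$. We write $u^\star(v)=Wz^\star(v)+v$ for the preactivation.

**The verifier.** Fix $k\ge1$, $\ell\ge0$ and a convex input set $\mathcal V$. A *state* $U$ assigns an arbitrary set $U_T\subseteq\mathbb R^T$ to each group $T$ of at most $k$ neurons. It records the preactivations not yet excluded. Define

$$
\begin{aligned}
X_T&=\{(u,z)\in\mathbb R^{2h}: u_T\in U_T,\ z_T=\sigma(u_T)\},\\
P^0(U)&=\{(u,z):u-Wz\in\mathcal V\}\cap\bigcap_{|T|\le k}\operatorname{conv}X_T,\\
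P^{i+1}(U)&=\bigcap_{|T|\le k}\operatorname{conv}\big(P^i(U)\cap X_T\big).
\end{aligned}
$$

The set $P^0$ intersects the exact hulls of all $k$-neuron groups. The set $P^\ell$ adds $\ell$ rounds of all disjunctive cuts (Balas et al., 1993), whose coefficients may involve every neuron. All these sets grow with $U$. The verifier has two moves.

- *Tighten:* replace $U_T$ by any set containing $\{u_T:(u,z)\in P^\ell(U)\cap X_T\}$.
- *Split:* choose a neuron $j$ and sets with $A_1\cup A_2=\mathbb R$. Create two children by imposing $u_j\in A_1$ or $u_j\in A_2$ on every group containing $j$.

A *$(k,\ell)$-proof of $\operatorname{avg}(z)\le B$* is a finite tree of splits such that the inequality holds on $P^\ell(U)$ at every leaf. Unlimited tightening is allowed at each node, including limits of infinite sequences. A *sign proof* uses only splits with $A_1\supseteq(-\infty,0)$ and $A_2\supseteq(0,\infty)$. A proof starts *from radius $R$* if its root state is $U_T=[-R,R]^T$.

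With $k=1$ and $\ell=0$, this model includes IBP, the triangle relaxation (Ehlers, 2017), CROWN-type bounds (Zhang et al., 2018), and branch and bound over them (Bunel et al., 2020; Wang et al., 2021). Larger $k$ includes multi-neuron relaxations (Singh et al., 2019; Müller et al., 2022). Rank $\ell=1$ includes the cuts of Anderson et al. (2020). Every true bound has a sign proof with $2^h$ leaves.

**IBP-MonDEQs need no splits.** Let $\mathcal V=\{v\}$, and suppose the state implies $|u-u^\star|\le\Delta$ coordinatewise. Then $|z-z^\star|\le\Delta$ on $P^0$, so tightening replaces $\Delta$ by $|W|\Delta$. If $\rho(|W|)<1$, the bounds converge to the true solution from every box containing it.

## 3 LOWER BOUNDS FOR CERTIFYING MONDEQS

Section 3.1 states the results on branching. Section 3.2 develops the lower-bound method, and Section 3.3 sharpens it for Gaussian weights.

### 3.1 GENERIC HARDNESS AND A SHARP THRESHOLD

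**Theorem 3.1.** *For all $m,L>0$ there is $c>0$ such that the following holds for $h\ge1/c$. Let $W_0$ have margin $2m$ and norm at most $L$. Let $W=W_0+G$, where $G\sim\mathcal G(r)$ and $r\le m\sqrt h/4$. With probability at least $1-e^{-ch}$, $W$ has margin $m$ and the following property.*

*For every single input $\mathcal V=\{v\}$ and every $B>0$, if*

$$k(\ell+1)^2\le cr^2\qquad\text{and}\qquad R\ge\sqrt h\,(B+\|v\|_\infty)/c, \tag{3.1}$$

*then every $(k,\ell)$-proof of $\operatorname{avg}(z)\le B$ from radius $R$ has at least $2^{\lfloor cr^2\rfloor}$ leaves.*

Noise of small fixed operator norm has $r^2=\Theta(h)$, which gives $2^{\Omega(h)}$ leaves. The target $B$ may be arbitrarily weaker than the true bound (2.1).

For purely Gaussian weights and sign splits, exponential hardness begins already at constant $r$.

**Theorem 3.2.** *For every $\eta\in(0,1]$ there is $c>0$ such that the following holds for $h\ge1/c$. Let $W\sim\mathcal G(r)$ with $r\le c\sqrt h$. With probability at least $1-e^{-ch}$, for all $k\le ch$ and all $v$:*

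*(a) Suppose $r\le(4-\eta)\sqrt k$. Let $\mathcal V=v+[-\epsilon,\epsilon]^h$ and $R\ge\|u^\star(v)\|_\infty$. Starting from radius $R$, repeatedly replace every $U_T$ by the projection of $P^0(U)$ onto $u_T$. After $t$ rounds, every point of $U_T$ is within Euclidean distance*

$$2R\sqrt k\,(1-\eta/8)^t+264\sqrt k\,\epsilon/\eta$$

*of $u^\star(v)_T$.*

*(b) Suppose $r\ge(4+\eta)\sqrt k$. Let $\mathcal V=\{v\}$, $B>0$ and $R\ge(B+\|v\|_2)/c$. Every $(k,0)$ sign proof of $\operatorname{avg}(z)\le B$ from radius $R$ has at least $2^{ch}$ leaves.*

For $k=1$, each round in (a) consists of $2h$ linear programs.

The difficulty is not only a matter of poor starting bounds. Suppose the verifier is given the exact reachable set of every group.

**Corollary 3.3.** *Take $\eta=1$ in Theorem 3.2, with $c$ sufficiently small and $r\ge5\sqrt k$. Let $\mathcal V=[-\epsilon,\epsilon]^h$ with $\epsilon>0$, and start from $U_T=\{u^\star(v)_T:v\in\mathcal V\}$. On the same event, $\operatorname{avg}(z^\star)\le2\epsilon$ throughout $\mathcal V$, but every $(k,0)$ sign proof of $\operatorname{avg}(z)\le c\epsilon r/\sqrt k$ has at least $2^{ch}$ leaves.*

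At small fixed operator norm, this is a gap of order $\sqrt{h/k}$.

### 3.2 PROOF OF THEOREM 3.1

Each relaxed neuron has some slack. Dense weights let us combine the slack of many neurons to give a few neurons any prescribed values. Hence no small collection of assumptions can be refuted. The property we need is the following.

**Definition 3.4.** A matrix $W$ is *$(s,r)$-dense* if, whenever $|S|\le2s$ and $y$ is supported on $S$,

$$\|(W^\top y)_{S^c}\|_1\ge r\|y\|_2.$$

Here $s\ge1$ is an integer and $r>0$. Density forces $2s<h$. Taking $y=e_i$ shows that every row has $\ell_1$ norm at least $r$, and so $r\le\|W\|\sqrt h$.

**Lemma 3.5.** *For every $\zeta\in(0,1/2)$ and all sufficiently small $\delta>0$, there is $c>0$ with the following property. Let $h\ge1/c$, $s=\lceil\delta h\rceil$ and $G\sim\mathcal G(r)$, and fix any matrix $W_0$. With probability at least $1-e^{-ch}$:*

1. *$\|G\|\le4r/\sqrt h$;*
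2. *$G$ is $(s,(1-\zeta)r)$-dense;*
3. *$\|Gx\|_{(2s)}\le(1+\zeta)r\|x\|_\infty$ for all $x$, and $\|G\mathbf 1\|_{(2s)}\le\zeta r$;*
4. *$W_0+G$ is $(s,r/8)$-dense.*

The proof is a net argument, given in Section A. By duality, density lets us prescribe a few preactivations with small changes everywhere else.

**Lemma 3.6** (Steering)**.** *Let $W$ be $(s,r)$-dense with $\|W\|\le L$, and put $\Lambda=L\sqrt{h/s}$. Given $|S|\le s$ and $b\in\mathbb R^h$, let $\tau=\|b\|_{(2s)}/r$. There is $\xi$ with*

$$\xi_S=0,\qquad (W\xi)_S=b_S,\qquad\|\xi\|_\infty\le\tau,\qquad\|W\xi-b\|_\infty\le2\Lambda\tau.$$

*Proof.* The case $b=0$ is trivial, so scale to $\tau=1$. We must show that $b$ belongs to the compact convex set

$$\{W\xi+e:\ \xi_S=e_S=0,\ \|\xi\|_\infty\le1,\ \|e\|_\infty\le2\Lambda\}.$$

Its support function at $y$ is $\|(W^\top y)_{S^c}\|_1+2\Lambda Y$, where $Y=\|y_{S^c}\|_1$.

Sort the coordinates of $y_{S^c}$ by decreasing magnitude into blocks $S_1,S_2,\dots$ of size $s$, with the last possibly smaller. Since $\|y_{S_{i+1}}\|_2\le\|y_{S_i}\|_1/\sqrt s$, we have $\sum_{i\ge2}\|y_{S_i}\|_2\le Y/\sqrt s$. Put $y'=y_{S\cup S_1}$. Using $r\le L\sqrt h$,

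$$\langle b,y\rangle\le r\|y'\|_2+rY/\sqrt s\le r\|y'\|_2+\Lambda Y.$$

Density gives

$$r\|y'\|_2\le\|(W^\top y')_{S^c}\|_1\le\|(W^\top y)_{S^c}\|_1+L\sqrt h\,\|y-y'\|_2\le\|(W^\top y)_{S^c}\|_1+\Lambda Y.$$

Thus $\langle b,y\rangle$ never exceeds the support function. $\square$

We next reduce the lower bound to a feasibility question. Fix nonempty closed intervals $I_1,\dots,I_h$, possibly single points. A *pinning* $\pi=(S,x)$ assigns a value $x_j\in I_j$ to each $j\in S$. Let $I_j^\pi=\{x_j\}$ for $j\in S$ and $I^\pi_j=I_j$ otherwise. Define the state $U^\pi_T=\prod_{j\in T}I^\pi_j$.

The hull of a product is the product of the hulls. Hence $P^0(U^\pi)$ requires only that $u-Wz\in\mathcal V$ and that each $(u_j,z_j)$ lie in $H^\pi_j$, the hull of the graph of $\sigma$ over $I_j^\pi$. Over $[-1,1]$, this hull is the triangle

$$0\le z_j-\sigma(u_j)\le(1-|u_j|)/2. \tag{3.2}$$

Call $\pi$ *alive* if $P^\ell(U^\pi)$ contains a point with $\operatorname{avg}(z)>B$.

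**Lemma 3.7.** *Suppose the root state satisfies $U_T\supseteq\prod_{j\in T}I_j$ for all $T$.*

*(a) If every pinning of at most $n+k$ neurons is alive, then every proof has at least $2^n$ leaves.*

*(b) Let all $I_j=[-1,1]$, and let $0<\omega\le1$. Suppose every pinning $(S\cup T,x)$ with $|S|\le n$, $|T|\le k$ and $\|x_S\|_\infty\le\omega$ is alive. Then every sign proof has at least $2^n$ leaves.*

*Proof.* Consider pinnings $\pi=(S,x)$ with $|S|\le n$. In case (b), also require $\|x\|_\infty\le\omega$. Say that a state $U$ *contains* $\pi$ if $U_T\supseteq U^\pi_T$ for all $T$.

Tightening preserves containment. Indeed, take $y\in U^\pi_T$ and extend $\pi$ by pinning $T$ to $y$. The extension is alive, so it supplies a point of $P^\ell(U)\cap X_T$ with $u_T=y$. Thus $y$ is retained. Limits of tightenings preserve containment as well.

We show by induction on the tree that a node containing $\pi$ has at least $2^{n-|S|}$ leaves below it. This is trivial if $|S|=n$. Otherwise, the node is not a leaf because $\pi$ is alive, so it splits on some neuron $j$.

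If $j\in S$, or if one side of the split misses $I_j$, then one child still contains $\pi$. In the remaining case, each child contains an extension of $\pi$ that pins $j$ on its own side. In case (b), we pin at $-\omega$ and $\omega$. Each child then has at least $2^{n-|S|-1}$ leaves. The root contains the empty pinning, which completes the proof. $\square$

**Proposition 3.8.** *For all $m,L,\delta>0$ there is $c>0$ with the following property. Suppose $W$ has margin $m$, has norm at most $L$, and is $(s,r)$-dense with $s\ge\delta h$. Then, for $\mathcal V=\{v\}$, $B>0$ and under (3.1), every $(k,\ell)$-proof of $\operatorname{avg}(z)\le B$ from radius $R$ has at least $2^{\lfloor cr^2\rfloor}$ leaves.*

*Proof.* Put

$$K=(1+L/m)(1+L),\qquad g=\min\{1/8,\sqrt\delta/(6K)\},\qquad\kappa=(1+2L/\sqrt\delta)(2+L).$$

Since $\sigma$ is positively homogeneous, we may rescale the instance and its proof. Dividing by $9(B+\|v\|_\infty)/g$ and taking $c\le g/9$, we may assume $\|v\|_\infty\le g$, $B<g/8$ and $R\ge\sqrt h$.

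**A relaxed solution with slack.** By Proposition 2.1, the map

$$e\mapsto g\,\big(1-|u^\star(v+We)|\big)_+$$

is continuous from $[0,g]^h$ to itself. Brouwer's theorem gives a fixed point $e$. Put $u^0=u^\star(v+We)$ and $z^0=\sigma(u^0)+e$. Then $u^0=Wz^0+v$, and

$$\|u^0\|_2\le(1+L/m)\|v+We\|_2\le Kg\sqrt h.$$

Hence $\|u^0\|_\infty\le R$, and $J=\{j:|u_j^0|>1/4\}$ has size at most $16K^2g^2h\le s/2$.

Let $I_j=[-1,1]$ if $|u^0_j|\le1$, and let $I_j=\{u^0_j\}$ otherwise. Every pair $(u_j^0,z_j^0)$ lies in the hull of the graph over $I_j$. For $j\notin J$ we have $3g/4\le e_j\le g$. Therefore every pair within $\ell_1$ distance $g/2$ of $(u^0_j,z^0_j)$ satisfies (3.2) and has $z_j\ge g/4$.

**Extending displacements.** Let $|E|\le s$. Suppose displacements $(\Delta u_j,\Delta z_j)$ are prescribed for $j\in E$, at most $q$ of them are nonzero, and $|\Delta u_j|\le2$, $|\Delta z_j|\le1$. Apply Lemma 3.6 to $E$ and $b=\Delta u_E-W\Delta z_E$. Set $\Delta z=\Delta z_E+\xi$ and $\Delta u=W\Delta z=\Delta u_E+(W\xi-b)$. This extends the prescribed displacements, and

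$$|\Delta u_j|+|\Delta z_j|\le\kappa\sqrt q/r\qquad(j\notin E). \tag{3.3}$$

**Surviving the cuts.** Fix a pinning $\pi=(S,x)$. Call a point with $u=Wz+v$ *$i$-safe* if there is a set $E\supseteq J\cup S$ with $|E|\le s-ik$ such that:

- $(u_j,z_j)\in H_j^\pi$ for $j\in E$;
- $|u_j-u^0_j|+|z_j-z_j^0|\le g/2-2i\kappa\sqrt k/r$ for $j\notin E$.

Every coordinate pair of a safe point lies in its hull $H_j^\pi$. Since $|E|<h/2$, a safe point also has $\operatorname{avg}(z)\ge g/8>B$.

We claim that $i$-safe points belong to $P^i(U^\pi)$. This is clear for $i=0$. Take an $(i+1)$-safe point and a group $T$. For each $j\in T$, write $(u_j,z_j)$ as the mean of a finitely supported random point on the graph over $I^\pi_j$. This prescribes a mean-zero random displacement on $T$. Prescribe zero on $E\setminus T$, and extend each outcome using (3.3) with the set $E\cup T$.

Now subtract the mean of these extensions. This changes nothing on $E\cup T$, preserves $\Delta u=W\Delta z$, and at most doubles the bound (3.3). The displaced points are therefore $i$-safe. They lie in $X_T$, and their mean is the original point. This proves the claim.

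**Every small pinning is alive.** Let $n=\lfloor cr^2\rfloor$ and $|S|\le n+k\le2cr^2$. Starting from $(u^0,z^0)$, move each $j\in S$ to $(x_j,\sigma(x_j))$, keep $J\setminus S$ fixed, and extend with $E=J\cup S$. For sufficiently small $c$, (3.1) and $r^2\le L^2h$ give

$$|E|+\ell k\le s/2+3cL^2h\le s,\qquad \frac{\kappa\sqrt{|S|}+2\ell\kappa\sqrt k}{r}\le4\kappa\sqrt c\le g/2.$$

The resulting point is $\ell$-safe, so $\pi$ is alive. Lemma 3.7(a) finishes the proof. $\square$

*Proof of Theorem 3.1.* By Lemma 3.5, $\|G\|\le m$ and $W$ is $(s,r/8)$-dense, where $s/h$ is at least an absolute constant. Thus $W$ has margin $m$ and norm at most $L+m$. Apply Proposition 3.8 and decrease $c$. $\square$

### 3.3 PROOF OF THEOREM 3.2

The constant 4 arises as follows. At $u_j=0$, the triangle (3.2) lets $z_j$ vary by $1/4$ around $1/4$. A Gaussian layer turns this freedom into a Euclidean ball of radius about $r/4$ on any small group. That ball contains $[-1,1]^k$ exactly when $r/4\ge\sqrt k$.

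Put $\zeta=\eta/1000$, and work on the event of Lemma 3.5 with $\delta\le\zeta^2/32$. Let $L=4r/\sqrt h$ and $\Lambda=L\sqrt{h/s}$. For small enough $c$, we have $L\le\Lambda\le\zeta$, $s\le2\delta h$ and $k\le s/2$.

*Proof of part (a).* Write $u^\star=u^\star(v)$ and $z^\star=z^\star(v)$. Suppose every $U_T$ lies within distance $\Delta$ of $u^\star_T$. For $(u,z)\in P^0(U)$, put

$$d=u-u^\star,\qquad p=2z-u-|u^\star|.$$

On $X_T$ we have $p_T=|u_T|-|u^\star_T|$, so convexity gives $\|p\|_{(k)}\le\Delta$. Also $z\ge\sigma(u)$, so $p\ge-|d|$. Since $z-z^\star=(d+p)/2$,

$$d=\tfrac12W(d+p)+w,\qquad\|w\|_\infty\le\epsilon. \tag{3.4}$$

Using $L\le1$, $\|p\|_2\le\Delta\sqrt{h/k}$ and $r\le4\sqrt k$, we obtain

$$\|d\|_2\le L\|p\|_2+2\epsilon\sqrt h\le16\Delta+2\epsilon\sqrt h.$$

Let $p'$ be $p$ clipped to $[0,\Delta/\sqrt k]$. Fewer than $k$ coordinates exceed the upper limit, so $\|p-p'\|_2\le\Delta+\|d\|_2$. Write $p'=\frac{\Delta}{2\sqrt k}(\mathbf 1+\xi)$ with $\|\xi\|_\infty\le1$. Then (3.4) and Lemma 3.5(3) give

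$$
\begin{aligned}
\|d\|_{(k)}&\le\frac{(1+2\zeta)r}{4\sqrt k}\Delta+\frac L2\big(\Delta+2\|d\|_2\big)+\epsilon\sqrt k\\
&\le(1-\eta/4+2\zeta+17L)\Delta+(8r+\sqrt k)\epsilon\\
&\le(1-\eta/8)\Delta+33\sqrt k\,\epsilon.
\end{aligned}
$$

Iterating from $\Delta=2R\sqrt k$ proves (a). $\square$

**Claim 3.9.** *Let $\|v\|_2\le\zeta r$ and $|S|\le s$. Let $x$ be supported on $S$, with $\|x\|_2\le r/(4+\eta)+\zeta r$. There is a point with $u=Wz+v$, $u_S=x_S$, $z_S=\sigma(x_S)$ and*

$$|u_j|\le\zeta\le z_j\le1/2-\zeta\qquad(j\notin S).$$

*Proof.* Put $z'=\sigma(x)+\frac14\mathbf 1_{S^c}$ and $b=x-Wz'-v$. By Lemma 3.5,

$$\|b\|_{(2s)}\le\|x\|_2+\frac{\zeta r}4+L\Big(\|x\|_2+\frac{\sqrt s}4\Big)+\zeta r\le\|x\|_2+2\zeta r\le(1/4-47\zeta)r.$$

The last step uses $1/(4+\eta)\le1/4-\eta/20$. Lemma 3.6, with density parameter $(1-\zeta)r$, gives $\xi$ with $\|\xi\|_\infty\le1/4-\zeta$. Take $z=z'+\xi$. Then $u=x+(W\xi-b)$, which equals $x$ on $S$ and has magnitude at most $\Lambda/2\le\zeta$ elsewhere. $\square$

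*Proof of part (b).* Rescale to $R=1$. For small $c$, we then have $B<\zeta/2$ and $\|v\|_2\le\zeta r$. Take $I_j=[-1,1]$, $n=\lfloor s/2\rfloor$ and $\omega=\zeta/\sqrt h$.

A pinning as in Lemma 3.7(b) involves at most $s$ neurons, and $\|x\|_2\le\sqrt k+\zeta\le r/(4+\eta)+\zeta r$. The point from Claim 3.9 satisfies (3.2) at every unpinned neuron and has $\operatorname{avg}(z)\ge\zeta/2$. The pinning is therefore alive. Lemma 3.7(b) gives $2^n\ge2^{ch}$ leaves. $\square$

*Proof of Corollary 3.3.* The upper bound is (2.1), since $\|W\|\le1/2$.

Let $a=\epsilon r/(5\sqrt k)$ and $y\in[-a,a]^T$. Apply Claim 3.9 with $v=0$, $S=T$ and $x=y/\epsilon$. Define an input by $v'_T=0$ and $v'_j=\epsilon(z_j-u_j)$ for $j\notin T$. Then $v'\in\mathcal V$, and $\epsilon z$ solves (1.1) at $v'$ with preactivation $y$ on $T$. Hence every exact reachable set contains $[-a,a]^T$.

The proof of Theorem 3.2(b), with $v=0$ and $R=a$, now applies to every $B<\zeta a/2$. $\square$

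## 4 POLYHEDRAL TEMPLATES

The states of Section 3 are aligned with neurons. A different way to generalize IBP is to bound other linear functions of the activations, chosen with full knowledge of $W$.

Call a polytope $Q$ with $0$ in its interior a *stable template* if there is $\alpha\in(0,1]$ with the following property. For every $v$ and every solution $z^\star$ of (1.1), the map

$$z\mapsto(1-\alpha)z+\alpha\sigma(Wz+v)$$

sends $z^\star+Q$ into itself. This definition uses the exact image, with no relaxation of the ReLU. Every IBP-MonDEQ has a stable template with $2h$ facets: take the box $\{|x|\le q\}$, where $q>0$ and $|W|q\le q$. If $\|W\|\le1$, the Euclidean ball has the same invariance property.

**Theorem 4.1.** *(a) For all $\delta>0$ and $\beta\ge1$ there is $c>0$ with the following property. Suppose $W$ is $(s,\theta\sqrt h)$-dense, with $s\ge\delta h$, $\theta\le1$ and $\|W\|\le\beta\theta$. Then every stable template has at least $\frac12\exp(c\theta^4h)$ facets.*

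*(b) Every $W$ with $\|W\|\le\theta\le1/2$ has a stable template with at most $20h\cdot5^{32\theta^4h}$ facets.*

By Lemma 3.5, both parts apply to Gaussian layers of small norm. Part (a) also gives $2^{\Omega(h)}$ facets for the layers of Theorem 3.1 when the noise has small fixed norm. We prove (b) in Section A.

*Proof of part (a).* Let $Q$ have $N$ facets. Then $Q\cap-Q$ is the unit ball of a norm $\|x\|_Q=\max_{i\le N}|\langle a_i,x\rangle|$. Put $A=\max_i\|a_i\|_2$ and $M=\max_i\|a_i\|_1$.

For any set $S$ of neurons, let $D_S$ be the coordinate projection. Choose $u^\star$ very positive on $S$ and very negative elsewhere, and put $v=u^\star-W\sigma(u^\star)$. Stability at this input shows that $F=(1-\alpha)I+\alpha D_SW$ preserves $Q$. Thus $F$ is nonexpansive in $\|\cdot\|_Q$, and so is

$$e^{-t}e^{tD_SW}=e^{-t/\alpha}e^{tF/\alpha}\qquad(t\ge0).$$

We have $\|e^X-I-X\|\le\|X\|^2$ whenever $\|X\|\le1$. It follows that, for $0<t\le1/\beta$,

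$$|\langle a_i,D_SWx\rangle|\le\frac4t\|x\|_Q+t\beta^2\theta^2A\|x\|_2. \tag{4.1}$$

First take $a=a_i$ with $\|a\|_2=A$. Let $S$ index its $s$ largest coordinates in magnitude, and let $x=\operatorname{sign}(W^\top a_S)$. Density and (4.1) give

$$\theta\sqrt{\delta h}\,A\le\|W^\top a_S\|_1\le4M/t+t\beta^2\theta^2A\sqrt h.$$

Taking $t=\sqrt\delta/(2\beta^2)$ yields $M\ge c_1\theta\sqrt h\,A$, where $c_1=\delta/(16\beta^2)$.

Next take $a=a_i$ with $\|a\|_1=M$, and let $x$ be a standard Gaussian vector. Apply (4.1) to the set where $a_j(Wx)_j>0$ and to its complement:

$$\sum_j|a_j|\,|(Wx)_j|\le\frac8t\|x\|_Q+2t\beta^2\theta^2A\|x\|_2.$$

Every row of $W$ has Euclidean norm at least $\theta$, so the left side has expectation at least $\frac34\theta M$. The Gaussian maximal inequality gives $\mathbb E\|x\|_Q\le A\sqrt{2\log(2N)}$. Hence

$$\tfrac34c_1\theta^2\sqrt h\le\frac8t\sqrt{2\log(2N)}+2t\beta^2\theta^2\sqrt h.$$

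Taking $t=c_1/(4\beta^2)$ gives $\log(2N)\ge c\theta^4h$. $\square$

## 5 ADDITIONAL RELATED WORKS

**Certifying implicit layers.** El Ghaoui et al. (2021) use $\rho(|W|)<1$ for well-posedness and box bounds. Jafarpour et al. (2022) obtain interval bounds under a weighted $\ell_\infty$ contraction condition. General MonDEQs have been certified by Euclidean Lipschitz bounds (Revay et al., 2020; Pabbaraju et al., 2021), semidefinite programs (Chen et al., 2021), and zonotopes (Müller et al., 2023). These last three approaches are outside our verifier model. Together with (2.1), Theorem 3.1 separates quadratic reasoning from that model exponentially.

**Limits of relaxations.** Salman et al. (2019) identify the common barrier of single-neuron relaxations. Baader et al. (2024) and Mao et al. (2024) construct functions and networks on which single- or multi-neuron relaxations are inexact. The closest result we know is by Soletskyi & Dalrymple (2024), who show that linear bounds are loose on wide random networks with one hidden layer and compare them with semidefinite bounds. Our results add lower bounds on branching, allow groups of linear size and unlimited tightening, and locate the transition. Unlike NP-hardness (Katz et al., 2017), they are unconditional and concern statements that are easy to prove by other means.

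**Techniques.** Lemma 3.7 is a Prover–Delayer argument in the style of Pudlák & Impagliazzo (2000). Lemma 3.6 is a variant of Kashin representations (Lyubarskii & Vershynin, 2010), proved with the block decomposition familiar from compressed sensing. Counting facets through Gaussian averages goes back to Figiel et al. (1977). Dey et al. (2023) prove lower bounds for more general branching, including a smoothed bound, on specially constructed integer programs.

## 6 CONCLUSION

On Gaussian layers of small norm, the IBP-MonDEQ condition is within a factor of 4 of what the triangle relaxation can handle with subexponentially many sign splits from a large box. Groups of $k$ neurons gain a further factor of $\sqrt k$. Small dense perturbations make every MonDEQ of fixed margin and norm exponentially hard for the verifiers considered here. To certify such layers efficiently, a verifier has to use something outside this model, such as the quadratic inequality that makes them well posed.

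We do not know whether the lower bounds survive branching on arbitrary hyperplanes or cuts of unbounded rank. Sparse and convolutional weights are also left open.

## A MISSING PROOFS IN SECTIONS 3 AND 4

*Proof of Lemma 3.5.* We use three standard facts.

- A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.
- An $h\times h$ standard Gaussian matrix has expected norm at most $2\sqrt h$.
- For $0<\tau\le1$, the unit sphere of any $q$-dimensional normed space has a $\tau$-net of size at most $(1+2/\tau)^q$.

The entries of $G$ have standard deviation $\varsigma=r\sqrt{\pi/2}/h$. The first two facts give $\|G\|\le3\varsigma\sqrt h\le4r/\sqrt h$, except with probability $2e^{-h/2}$. This proves (1).

Put $\tau=\zeta/8$, and assume $\delta\le\tau$ and $s\le2\delta h$. It suffices to consider sets of size exactly $2s$, since enlarging $S$ only decreases $\|(G^\top y)_{S^c}\|_1$. Fix such a set $S$ and a unit vector $y$ supported on it. The coordinates of $G^\top y$ are independent $N(0,\varsigma^2)$ variables. Consider

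$$\|G^\top y\|_1,\qquad\|(G^\top y)_{S^c}\|_1,\qquad\langle G^\top y,\mathbf 1\rangle.$$

Their means are $r$, at least $(1-4\delta)r$, and $0$. Each deviates from its mean by more than $\tau r$ with probability at most $2e^{-\tau^2h/\pi}$.

Take a union bound over all $S$ and a $\tau$-net for each. There are at most $\binom h{2s}(3/\tau)^{2s}$ pairs, so the failure probability is $e^{-\Omega(h)}$ when $\delta$ is small enough. Extending from the nets gives, for every unit $y$ supported on $S$,

$$\|G^\top y\|_1\le\frac{1+\tau}{1-\tau}r\le(1+\zeta)r,\qquad|\langle y,G\mathbf 1\rangle|\le\frac{\tau r}{1-\tau}\le\zeta r, \tag{A.1}$$

and

$$\|(G^\top y)_{S^c}\|_1\ge(1-4\delta-\tau)r-\tau(1+\zeta)r\ge(1-\zeta)r.$$

This proves (2), and (3) follows from (A.1) by duality.

For (4), equip $\mathbb R^S$ with the norm

$$\nu(y)=\max\{r\|y\|_2,\ \|(W_0^\top y)_{S^c}\|_1\},$$

and put $F(y)=\|((W_0+G)^\top y)_{S^c}\|_1$. A symmetric random variable $X$ satisfies $\mathbb E|\mu+X|\ge\max\{|\mu|,\mathbb E|X|\}$. Thus $\mathbb EF(y)\ge1/2$ when $\nu(y)=1$. By concentration, $F(y)\ge1/4$ except with probability $2e^{-h/(16\pi)}$.

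For small $\delta$, this holds simultaneously on a $1/24$-net of the $\nu$-sphere for every $S$, except with probability $e^{-\Omega(h)}$. By (A.1), the seminorm $F$ is at most $3\nu$. Hence $F\ge1/4-3/24=1/8$ on the whole sphere. This gives $F(y)\ge r\|y\|_2/8$. $\square$

*Proof of Theorem 4.1(b).* Partition the neurons into $p=\min\{h,\lfloor1/(16\theta^4)\rfloor\}$ blocks, each of size at most $\lceil h/p\rceil\le32\theta^4h+1$. Choose a $1/2$-net of the unit sphere of each block. Let $n(x)$ be the maximum of $|\langle y,x\rangle|$ over all net points $y$. Then

$$\tfrac12\max_T\|x_T\|_2\le n(x)\le\max_T\|x_T\|_2,$$

where $T$ ranges over the blocks. Put

$$Q=\{x:n(x)\le1,\ 2n(Wx)\le1\}.$$

This polytope has at most $4p\cdot5^{32\theta^4h+1}\le20h\cdot5^{32\theta^4h}$ facets.

For $x\in Q$, we have $\sigma(W(z^\star+x)+v)-z^\star=DWx$ for a diagonal matrix $D$ with entries in $[0,1]$. Finally,

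$$n(DWx)\le2n(Wx)\le1,\qquad2n(WDWx)\le2\theta^2\|x\|_2\le4\theta^2\sqrt p\,n(x)\le1.$$

Thus $Q$ is stable with $\alpha=1$. $\square$
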